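# Optimality and Suboptimality of Information-Directed Sampling for Non-linear Ridge Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sequential experiments whose mean outcome is a non-linear function of the inner product between the action and an unknown direction in $\mathbb R^d$. UCB and algorithms based on regression oracles can lose a factor of $d$ in the burn-in period of this problem. We analyze the classical rule that greedily maximizes the information gain, whose performance was left open by Rajaraman, Han, Jiao and Ramchandran. For a class of links containing all non-constant increasing analytic functions, every approximate maximizer follows the optimal learning trajectory up to polylogarithmic factors. Information-directed sampling inherits the optimal burn-in cost, and incurs only $\widetilde O(d\sqrt T)$ further regret. For even analytic links the answer is reversed: a learner that always collects 99% of the available information can be slower than optimal by a factor of $\widetilde\Omega(d)$.

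## 1 Introduction

One of the oldest principles of sequential design is to perform next the experiment that is most informative about the unknown parameter [Lin56, Mac92]. The rule is myopic, and its usual justification is that information has diminishing returns. Non-linear models in high dimensions have increasing returns: the first observations are almost pure noise, and each bit learned makes the next one cheaper. This acceleration occurs only if the bits already collected point to better experiments, which the greedy rule never checks.

Ridge bandits isolate this difficulty. At time $t=1,\dots,T$, the learner chooses $a_t$ in the unit ball $\mathbb B^d$, based on the history $\mathcal H_{t-1}=\{(a_s,r_s)\}_{s<t}$, and observes
$$r_t=f(\langle\theta^\star,a_t\rangle)+z_t,\qquad z_t\overset{\rm iid}\sim\mathcal N(0,1).$$
The link $f:[-1,1]\to[-1,1]$ is known, and $\theta^\star\in\mathbb S^{d-1}$ is unknown. We give $\theta^\star$ the uniform prior. Rotating a learner by a Haar-random matrix turns each of our Bayesian guarantees into a guarantee for every $\theta^\star$.

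Rajaraman, Han, Jiao and Ramchandran [RHJR24] showed that learning starts with a long *burn-in period*, spent on finding an action with constant correlation with $\theta^\star$. They designed an algorithm for this period and proved that several general-purpose algorithms are suboptimal. In their Section 4.4 they asked about the following rule, allowing approximate maximizers. Let $\nu_t$ be the posterior given $\mathcal H_t$, and let $g(\nu,a)$ be the mutual information between a parameter drawn from $\nu$ and the response to $a$.

**Definition 1 (Infomax).** For $\alpha\in(0,1]$, a possibly randomized learner is *$\alpha$-infomax* if in every round
$$\mathbb E[g(\nu_{t-1},a_t)\mid\mathcal H_{t-1}]\ge\alpha\max_{a\in\mathbb B^d}g(\nu_{t-1},a).\tag{1}$$
Its estimator $\widehat\theta_T$ is the normalized posterior mean.

When $f(1)=\max f$, the regret is $\mathfrak R_T=\mathbb E\sum_{t\le T}[f(1)-f(\langle\theta^\star,a_t\rangle)]$. The corresponding rule for regret is due to Russo and Van Roy [RV18].

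**Definition 2 (Information-directed sampling).** A learner is *$\alpha$-IDS* if it draws $a_t$ from a distribution $\pi$ that minimizes, within a factor $1/\alpha$, the information ratio
$$\frac{\big(f(1)-\mathbb E_{a\sim\pi}\mathbb E_{\nu_{t-1}}f(\langle\theta^\star,a\rangle)\big)^2}{\mathbb E_{a\sim\pi}\,g(\nu_{t-1},a)}.$$

Two toy examples display our answer. The table lists burn-in costs up to logarithmic factors, and its first two rows are from [RHJR24].

| | $f(x)=x^3$ | $f(x)=x^4$ |
|---|---|---|
| Best learner | $d^3$ | $d^4$ |
| Eluder-UCB with the worst tie-breaking | $\ge d^4$ | $\ge d^5$ |
| Worst $0.99$-infomax or $0.99$-IDS learner | $d^3$ | $\ge d^5$ |

Our contributions are the following.

- For a broad class of links, infomax is optimal along the whole learning trajectory, and IDS is minimax optimal for regret. Neither needs a warm start, a schedule or a tie-breaking rule.
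- We develop a pathwise analysis of posteriors that need not be log-concave. It shows that after collecting $J$ nats, infomax knows a direction with squared correlation $\widetilde\Omega(J/d)$.
- For even analytic links, approximate infomax and approximate IDS can lose the entire benefit of adaptivity.

**Notations.** Constants $c,C>0$ depend only on the parameters of Assumption 1 below, or on $f$ in Theorem 4. We assume $d\ge C$. We write $\ell=\log(dT)$, and $L$ denotes a quantity of the form $C(\ell/\alpha)^C$, with $\alpha=1$ in statements about arbitrary learners. The values of $c,C,L$ may change from line to line. The symbols $\lesssim$ and $\asymp$ hide only constants, while a tilde also hides polylogarithmic factors.

### 1.1 Learning trajectory during the burn-in period

Apart from Lipschitz continuity, we restrict the link only near the origin.

**Assumption 1 (Regularity conditions).** For some $x_0\in(0,1]$ and $K\ge2$:

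1. $f$ is $K$-Lipschitz on $[-1,1]$, is continuously differentiable on $[-x_0,x_0]$, and has $f'(x_0)\ge1/K$;
2. $0\le f'(x)\le Kf'(y)$ for all $x,y\in[-x_0,x_0]$ with $|x|\le2|y|$.

The link may depend on $d$, and its derivative may vanish at zero. For $2/\sqrt d\le\rho\le1/2$, define
$$B(\rho)=d^2\int_{1/\sqrt d}^{\rho}\frac{\mathrm d(x^2)}{f'(\min\{x,x_0\})^2},\qquad B=B(1/2).$$

**Theorem 1.** *Under Assumption 1, every $\alpha$-infomax learner satisfies $\mathbb E\langle\widehat\theta_T,\theta^\star\rangle\ge\rho$ whenever $2/\sqrt d\le\rho\le1/2$ and $T\ge L\cdot B(\rho)$.*

The next theorem certifies that planning ahead cannot do much better.

**Theorem 2.** *Under Assumption 1, let $C\sqrt{\log(d)/d}\le\rho\le1/2$. Any learner and estimator $\widehat\theta_T\in\mathbb S^{d-1}$ with $\mathbb E\langle\widehat\theta_T,\theta^\star\rangle\ge\rho$ require $T\ge B(\rho)/(C\log^Cd)$.*

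The integral $B(\rho)$ is the one conjectured to be optimal in [RHJR24]. Their lower bound uses $f$ in place of $f'$, and already gives the order of $B$ for powers $p\ge2$.

**Example 1.** Assumption 1 holds for $f(x)=\operatorname{sign}(x)|x|^p$ with $p\ge1$. It also holds for every analytic link with $f(x)-f(0)\sim bx^p$ at zero, where $b>0$ and $p$ is odd. This includes every non-constant increasing analytic link. In all these cases the burn-in cost of infomax is $\widetilde\Theta(d^{\max\{2,p\}})$.

### 1.2 Complexity of the learning phase

The same rules pass from the burn-in period to the parametric regime without modification.

**Theorem 3.** *Suppose Assumption 1 holds.*

1. *Every $\alpha$-infomax learner satisfies $\mathbb E[1-\langle\widehat\theta_T,\theta^\star\rangle]\le Ld^2/T$ for $T\ge LB$.*
2. *If $f(1)=\max f$, every $\alpha$-IDS learner satisfies $\mathfrak R_T\le L\min\{T,\,B+d\sqrt T\}$.*

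For an increasing Lipschitz link whose derivative is bounded away from zero near $1$, Theorem 7 of [RHJR24] shows that error $\varepsilon$ requires $\Omega(d^2/\varepsilon)$ observations, and that the minimax regret is $\Omega(\min\{T,d\sqrt T\})$. Section 2.3 adds the regret lower bound $\widetilde\Omega(\min\{T,B\})$.

**Corollary 1.** *For such a link satisfying Assumption 1, and fixed $\alpha$, infomax attains the minimax sample complexity $\widetilde\Theta(B+d^2/\varepsilon)$, and IDS attains the minimax regret $\widetilde\Theta(\min\{T,B+d\sqrt T\})$.*

A uniform bound on the information ratio cannot give this result. For $f(x)=x^3$ the ratio is of order $d^3$ at the prior, so the standard regret bound is $\widetilde O(\sqrt{d^4T})$. The algorithm actually achieves $\widetilde O(d^3+d\sqrt T)$.

### 1.3 Suboptimality for even link functions

The other class of links in [RHJR24] consists of even functions that increase on $[0,1]$. Here the sign of $\theta^\star$ is not identifiable, so progress is measured by $|\langle\widehat\theta_T,\theta^\star\rangle|$.

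**Theorem 4.** *Let $f$ be even, analytic on $[-1,1]$ and increasing on $[0,1]$, with $f(x)\sim bx^p$ at zero for some $b>0$. Let $C\sqrt{\log(d)/d}\le\eta\le1/2$. There is a $(1-\eta)$-infomax learner under which every estimator $\widehat\theta_T\in\mathbb S^{d-1}$ satisfies*
$$\mathbb E|\langle\widehat\theta_T,\theta^\star\rangle|\le\frac{C}{\sqrt d}\qquad\text{for all }T\le\frac{c\,\eta^2d^{p+1}}{\log d}.$$
*There is also a $(1-\eta)$-IDS learner with this property.*

The algorithm of [RHJR24] needs only $\widetilde O(d^p)$ observations for these links. Thus a guarantee of optimality would require relative precision $\widetilde O(d^{-1/2})$ in the maximization, whereas any constant factor suffices in Theorem 1. We do not settle the case of exact maximizers with even links.

### 1.4 Related work

**Bayesian experimental design.** Paninski [Pan05] proved asymptotic results for infomax in fixed dimension. Lewi, Butera and Paninski [LBP09] developed efficient approximations for generalized linear models with norm-constrained inputs. General comparisons between greedy and optimal adaptive designs [Das04, GK11, CHKK15] lose at least the logarithm of the number of hypotheses. Here that logarithm is of order $d$, which is the very factor in question.

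**Ridge bandits.** Lattimore and Hao [LH21] and Huang et al. [HHK+21] found optimal algorithms for quadratic and monomial links, and [RHJR24] treated general links. Rajaraman and Han [RH26] analyzed interactive stochastic gradient descent with a suitable schedule. In these algorithms, each query is built explicitly around the progress made so far. For infomax we are given only inequality (1).

**Information-directed sampling.** The standard analysis of IDS bounds the information ratio uniformly over posteriors [RV18]. Lattimore and Hao [LH21, Section 3] observed that this gives a suboptimal bound in phase retrieval, where the information gain grows over time. To our knowledge, the burn-in cost of the algorithm itself has not been determined before.

**Techniques.** The recursion between information and correlation comes from [RHJR24]. Lemma 1 adapts the mistake bound of the second-order perceptron [CCG05] and the construction of experts from mistake times [BPS09]. Appendix A collects standard likelihood-ratio and martingale inequalities. Appendix B uses the curvature of the sphere, as [RHJR24] did for the linear link.

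## 2 Minimax Lower Bounds

This section proves an inequality for arbitrary learners. It yields Theorem 2, and it is also the main tool for the upper bounds.

### 2.1 Information-theoretic insights

Rescale by $\theta=\sqrt d\,\theta^\star$, with prior $\mu$, and regard $\nu_t$ as the posterior of $\theta$. The even moments of $\langle\theta,v\rangle$ are at most those of $\mathcal N(0,\|v\|^2)$, so
$$\mathbb E_\mu e^{\langle\theta,v\rangle}\le e^{\|v\|^2/2}.\tag{2}$$

Let $\varphi(x)=f(x/\sqrt d)$, extended continuously by constants. Let $\psi$ equal $\varphi$ on $[-x_0\sqrt d,x_0\sqrt d]$ and continue affinely with matching slopes. Then $\psi$ is an increasing bijection of $\mathbb R$, and $\psi'(x)\le K\psi'(y)$ whenever $|x|\le2|y|$. Put $w(r)=\max_{|x|\le r}\psi'(x)$ and $\gamma=\log_2K$. Then
$$w\le\frac K{\sqrt d}\le1,\qquad w(x_0\sqrt d)\ge\frac1{K\sqrt d},\qquad w(Rr)\le KR^\gamma w(r)\quad(R\ge1).\tag{3}$$
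For all $x,y\in\mathbb R$, with $r=\max\{|x|,|y|\}$,
$$\frac{|x-y|\,w(r)}{4K}\le|\psi(x)-\psi(y)|\le|x-y|\,w(r),\qquad|\varphi(x)-\varphi(y)|\le K^2|x-y|\,w(r).\tag{4}$$
For the lower bound, integrate $\psi'$ over the quarter of the segment nearest to the endpoint of modulus $r$.

The function
$$\Phi(J)=\int_0^J\frac{\mathrm dj}{w(\sqrt{1+j})^2}$$
is increasing and concave, and $\Phi(d\rho^2)\asymp B(\rho)$. We often use $\Phi(RJ)\le R\,\Phi(J)$ for $R\ge1$.

We track the *information density* $\iota_t=\log\frac{\mathrm d\nu_t}{\mathrm d\mu}(\theta)$, together with
$$x_t=\langle\theta,a_t\rangle,\qquad\widehat\varphi_t=\mathbb E[\varphi(x_t)\mid\mathcal H_{t-1},a_t],\qquad\xi_t=\varphi(x_t)-\widehat\varphi_t,\qquad\mathcal E_t=\sum_{s\le t}\xi_s^2.$$
A sequence is *predictable* if its $t$-th term is a function of $(\mathcal H_{t-1},a_t)$. "With high probability" (w.h.p.) means with probability at least $1-(dT)^{-n}$, where the constant $n$ is as large as we wish at the price of larger $C$.

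If the learner knew each $x_t$ within $\pm u$, one observation would carry at most about $u^2w(|x_t|+u)^2$ nats. We do not prove such concentration of the posterior. Instead, we show that a short piece of advice supplies this knowledge, and that the advice costs only a fraction of the information already collected.

### 2.2 Upper bounding the information density

Fix $u=\sqrt{10\ell}$.

**Lemma 1.** *Let $\kappa_s\in[0,1]$ be predictable weights and $q_s:\mathbb R\to\mathbb R$ be predictable functions. Put $A_s=I+\sum_{i\le s}\kappa_ia_ia_i^\top$ and $\sigma_s^2=a_s^\top A_{s-1}^{-1}a_s\le1$. For any learner, w.h.p., for all $t\le T$,*
$$\iota_t\le2\sum_{s\le t}\ \sup_{|y-x_s|\le u\sigma_s}\big(\varphi(x_s)-q_s(y)\big)^2+C\ell\Big(1+\sum_{s\le t}\kappa_s\sigma_s^2\Big).$$

*Proof.* An *advice string* is a finite list of pairs $(s,\pm)$ with $s\le T$. Each fixed string defines a predictable sequence as follows. Start from $v=0$. At time $s$, if $a_s\ne0$, add $\pm uA_{s-1}^{-1}a_s/\sigma_s$ to $v$ once for each pair $(s,\pm)$ in the list. Call the result $v_s$, and set $y_s=\langle v_s,a_s\rangle$.

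There are at most $(2T)^k$ strings of length $k$, and $\sum_k(2T)^ke^{-k\ell}\le2$. Apply parts (b) and (c) of Lemma 5 to each string, with $\zeta=(k+C)\ell$, using (2) in part (b). W.h.p., for every string and every $t$,
$$\langle\theta,v_t\rangle-\tfrac12\|v_t\|^2\le\iota_t+(k+C)\ell,\tag{5}$$
$$\iota_t\le\sum_{s\le t}\big(\varphi(x_s)-q_s(y_s)\big)^2+2(k+C)\ell.\tag{6}$$

Now fix $t$ and choose the string using $\theta$. At each time $s\le t$, while $|\langle\theta-v,a_s\rangle|>u\sigma_s$, append the pair with the sign of $\langle\theta-v,a_s\rangle$. Such an update decreases $(\theta-v)^\top A_{s-1}(\theta-v)$ by
$$2u|\langle\theta-v,a_s\rangle|/\sigma_s-u^2>u^2.$$
The loop therefore terminates, with $|x_s-y_s|\le u\sigma_s$. Replacing $A_{s-1}$ by $A_s$ then increases the quadratic form by at most $u^2\kappa_s\sigma_s^2$.

Let $k$ be the length of this string and $D=\sum_{s\le t}\kappa_s\sigma_s^2$. Since $A_t\succeq I$,
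$$\|\theta-v_t\|^2\le\|\theta\|^2-u^2(k-D).$$
By (5), $5\ell(k-D)\le\iota_t+(k+C)\ell$, and hence $2k\ell\le\iota_t/2+C\ell(1+D)$. Substituting this into (6) proves the lemma. ∎

### 2.3 Proof of Theorem 2

We may assume $T\le B\le d^C$, so that $\ell\asymp\log d$. Let $J_t=\ell+\max_{0\le s\le t}\iota_s$. By Lemma 5(b), w.h.p.
$$x_s^2\lesssim J_{s-1}\quad(s\le T),\qquad\langle\theta,\widehat\theta_T\rangle^2\lesssim J_T.$$
Apply Lemma 1 with $\kappa_s=0$ and $q_s=\varphi$. By (3) and (4),
$$J_t\lesssim\ell(1+P_t),\qquad\text{where }P_t=\sum_{s\le t}w(\sqrt{J_{s-1}})^2.$$
It follows that $P_{t+1}-P_t\le Lw(\sqrt{1+P_t})^2$. Concavity of $\Phi$ gives $\Phi(P_T)\le LT$.

Suppose $T\le\Phi(d\rho^2)/(C'\ell L)$ for a large constant $C'$. Then $P_T\le d\rho^2/(C'\ell)$. As $d\rho^2$ exceeds a large multiple of $\ell$, w.h.p. both $|\langle\theta,\widehat\theta_T\rangle|$ and all $|x_s|$ are at most $\rho\sqrt d/2$. Hence $\mathbb E\langle\widehat\theta_T,\theta^\star\rangle<\rho$. ∎

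For the regret, set $c_0=x_0/(8K^3)$. If $f(1)=\max f$, then (3) and (4) give $f(1)-f(0)\ge2Kc_0$. Therefore
$$\mathbb E|\langle\theta^\star,a\rangle|\le c_0\quad\Longrightarrow\quad f(1)-\mathbb Ef(\langle\theta^\star,a\rangle)\ge Kc_0.\tag{7}$$
Taking $\rho=c_0$ above shows that every learner has regret $\widetilde\Omega(\min\{T,B\})$.

## 3 Analysis of the algorithms

The proof of Theorem 1 combines two implications. A direction correlated with $\theta$ makes an informative action available (Section 3.1). Conversely, the information collected by infomax produces a correlated direction (Sections 3.2 and 3.3).

### 3.1 Existence of informative actions

Let $V(\nu,a)=\operatorname{Var}_\nu\varphi(\langle\theta,a\rangle)$ and $V^\star(\nu)=\max_aV(\nu,a)$. By Lemma 5(a), $V/12\le g\le V/2$. Write
$$e(\nu)=1-\|\mathbb E_\nu\theta\|^2/d$$
for the normalized posterior error. For the action played at time $t$, define the predictable center and slope
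$$\bar x_t=\psi^{-1}(\widehat\varphi_t),\qquad\lambda_t=w(|\bar x_t|+1).$$

**Lemma 2.** *For every distribution $\nu$ on $\sqrt d\,\mathbb S^{d-1}$ and every $b\in\mathbb B^d$,*
$$V^\star(\nu)\gtrsim e(\nu)\,\mathbb E_\nu\big[w(|\langle\theta,b\rangle|+1)^2\big].$$
*Moreover, $\lambda_t^2\lesssim V^\star(\nu_{t-1})$ whenever $e(\nu_{t-1})\ge1/2$.*

*Proof.* Let $a=x_0(b+v)/2$, with $v$ uniform on $\mathbb S^{d-1}$. Then $\varphi(\langle\theta,a\rangle)=\psi(\langle\theta,a\rangle)$. Fix $\theta,\theta'$. The law of $\sqrt d\,v_1$ is symmetric and has density at most $1/2$. So with probability at least $1/4$, both of the following hold:

- $\langle\theta,v\rangle$ has the sign of $\langle\theta,b\rangle$ and modulus at least $1/8$;
- $|\langle\theta-\theta',b+v\rangle|\ge\|\theta-\theta'\|/(8\sqrt d)$.

By (3) and (4),
$$\mathbb E_v\big(\varphi(\langle\theta,a\rangle)-\varphi(\langle\theta',a\rangle)\big)^2\gtrsim\frac{\|\theta-\theta'\|^2}{d}\,w(|\langle\theta,b\rangle|+1)^2.$$
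Average over independent $\theta,\theta'\sim\nu$. The left side becomes $2\mathbb E_vV(\nu,a)$, and $\mathbb E_{\theta'}\|\theta-\theta'\|^2\ge d\,e(\nu)$ for every $\theta$. This proves the first claim.

For the second claim, we have
$$\lambda_t\lesssim w(|x_t|+1)+|\xi_t|.$$
This follows from (3) if $|\bar x_t|\le2|x_t|+2$ or $|x_t|\ge x_0\sqrt d$. Otherwise $\xi_t=\psi(x_t)-\psi(\bar x_t)$, and it follows from (4). Square, take posterior expectations, and apply the first claim with $b=a_t$. ∎

### 3.2 Information and effective dimension

Let $A_t$ and $\sigma_t$ be as in Lemma 1 with $\kappa_t=\lambda_t^2$. Put $\Delta_t=x_t-\bar x_t$ and
$$\Lambda_t=\sum_{s\le t}\lambda_s^2,\qquad D_t=\sum_{s\le t}\lambda_s^2\sigma_s^2,\qquad Q_t=\sum_{s\le t}\lambda_s^2\Delta_s^2,\qquad N_t=\sum_{s\le t}\lambda_s\xi_s\Delta_s.$$
The first two quantities are observable. The sum $\Lambda_t$ is the total weight of the design, and $D_t$ is its effective dimension, with
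$$D_t\le\Lambda_t,\qquad\log\det A_t=\sum_{s\le t}\log(1+\lambda_s^2\sigma_s^2)\ge D_t/2.$$
The sum $N_t$ will be the signal in a linear estimator of $\theta$. By monotonicity of $\psi$, its terms are non-negative as long as $|x_s|\le x_0\sqrt d$.

Call $\nu$ *diffuse* if $\mathbb E_\nu|\langle\theta,a\rangle|\le c_0\sqrt d$ for all $a\in\mathbb B^d$. A diffuse $\nu$ has $e(\nu)\ge1/2$. Let $L_0=C\ell^C$ be sufficiently large, and let $\tau$ be the first time that $\Lambda_t\ge d/L_0$, or $T$ if there is none. We assume $d\ge L_0$ until the end of Section 3.3, where the other case is treated.

**Lemma 3.** *For any learner, w.h.p., the following hold for all $t\le\tau$.*

1. *$|x_t|\le x_0\sqrt d$, and $\nu_t$ is diffuse.*
2. *$\max\{\iota_t,\mathcal E_t\}\le L(1+D_t)$.*
3. *$\sum_{s\le t}\mathbb E[\xi_s^2\mid\mathcal H_{s-1}]\le L(1+D_t)$.*
4. *$Q_t\le L(1+\Lambda_t)$, and $D_t\le C\epsilon^2\Lambda_t+L\epsilon^{-\gamma}(1+N_t)$ for every $\epsilon\in(0,1]$.*

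*Proof.* Let $U=112K^4u$, and consider a round with $|x_s|\le x_0\sqrt d$. Then $\xi_s=\psi(x_s)-\psi(\bar x_s)$, and (3) and (4) give two estimates. If $|x_s|\le2|\bar x_s|+2U$, then
$$w(|x_s|+u)\le L\lambda_s,\qquad\xi_s^2\le L\lambda_s\xi_s\Delta_s.\tag{8}$$
If $|x_s|\ge2|\bar x_s|+U/2$, then $|\xi_s|\ge Uw(|x_s|)/(16K)$, and so
$$\sup_{|y-x_s|\le u}|\varphi(x_s)-\varphi(y)|\le K^3u\,w(|x_s|)\le|\xi_s|/7.\tag{9}$$
Also, Lemma 5(d) gives $\mathcal E_t\le12\iota_t+C\ell$ w.h.p. for all $t$.

*Claims 1 and 2.* Suppose $|x_s|\le x_0\sqrt d$ for all $s\le t$, where $t\le\tau$. Apply Lemma 1 with $\kappa_s=\lambda_s^2$ and $q_s=\varphi$. Bounding each term by (8) or (9) gives
$$\iota_t\le L(1+D_t)+\tfrac2{49}\mathcal E_t\le L(1+D_t)+\tfrac{24}{49}\iota_t.$$
This proves claim 2 at time $t$, with a factor $L$ that does not depend on $L_0$.

Since $D_t\le d/L_0+1$, a large $L_0$ ensures $4\iota_t+C\ell\le c_0^2d/4$. By Lemma 5(b), $|x_{t+1}|\le c_0\sqrt d/2$, and the induction continues.

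The same bound holds for $|\langle\theta,b\rangle|$, where $b$ is an $\mathcal H_t$-measurable maximizer of $\mathbb E_{\nu_t}|\langle\theta,b\rangle|$ over $\mathbb B^d$. By Lemma 6(c), w.h.p. it holds with posterior probability at least $1-d^{-2}$. Hence $\nu_t$ is diffuse.

*Claim 3.* For a dyadic $J\in[1,4T]$, let $\chi_s=\mathbf 1\{s\le\tau,\ D_{s-1}\le J\}$, which is $\mathcal H_{s-1}$-measurable. By claim 2, $\sum_s\chi_s\xi_s^2\le LJ$ w.h.p. Lemma 6(b) gives $\sum_s\chi_s\mathbb E[\xi_s^2\mid\mathcal H_{s-1}]\le LJ$ w.h.p. Take a union bound over $J$, and choose $J\in[1+D_t,\,2+2D_t]$.

*Claim 4.* If $|\Delta_s|\ge\epsilon$, then $\max\{|x_s|,|\bar x_s|\}\ge\epsilon(|\bar x_s|+1)/4$. By (3) and (4), this implies $|\xi_s|\gtrsim\epsilon^\gamma\lambda_s|\Delta_s|$. Consequently
$$Q_t\le\Lambda_t+C\mathcal E_t\le L(1+\Lambda_t),\qquad Q_t\le\epsilon^2\Lambda_t+C\epsilon^{-\gamma}N_t.\tag{10}$$

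Next apply Lemma 1 with zero weights and
$$q_s(y)=\begin{cases}\widehat\varphi_s&\text{if }|y|\le2|\bar x_s|+U,\\ \varphi(y)&\text{otherwise.}\end{cases}$$
For $|y-x_s|\le u$, the first case falls under (8) and the second under (9). Thus $\iota_t\le L(1+N_t)+\frac2{49}\mathcal E_t$, and as before
$$\iota_t\le L(1+N_t).\tag{11}$$

Finally, we show that predicting $\theta$ accurately in many directions requires much information. Let $Q(v)=\sum_{s\le t}\lambda_s^2(\langle v,a_s\rangle-\bar x_s)^2$, so that $Q(\theta)=Q_t$. For a fixed history and $G\sim\mathcal N(0,I_d)$, Gaussian integration gives
$$\mathbb Ee^{-Q(G)/4}\le\det\big(\tfrac12(I+A_t)\big)^{-1/2}\le(\det A_t)^{-1/4}\le e^{-D_t/8}.$$
The vector $G'=\sqrt d\,G/\|G\|$ has law $\mu$ and is independent of $\|G\|$. The event $|\|G\|-\sqrt d|\le T^{-1/2}$ has probability at least $cT^{-1/2}$, and on it $Q(G)\le2Q(G')+2$. Therefore
$$\mathbb E_\mu e^{-Q/2}\le C\sqrt T\,e^{-D_t/8}.$$
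Lemma 5(b), with $h$ proportional to $e^{-Q/2}$, now gives $D_t\le4Q_t+8\iota_t+C\ell$ w.h.p. Combining this with (10) and (11) completes the proof. ∎

### 3.3 The burn-in period

We now use the greedy choice. It forces the effective dimension of the design to be comparable to its total weight. Let $S_t=\sum_{s\le t}V^\star(\nu_{s-1})$.

**Lemma 4.** *Suppose (1) holds in every round in which $\nu_{t-1}$ is diffuse. There are $M=C(\ell/\alpha)^C$ and $\mathcal H_t$-measurable vectors $b_t\in\mathbb B^d$ such that w.h.p., for all $t\le\tau$,*
$$S_t\le L(1+\Lambda_t),\qquad\text{and}\qquad\langle\theta,b_t\rangle\ge\frac{\sqrt{\Lambda_t}}{M^2}\quad\text{whenever }\Lambda_t\ge M^5.$$

*Proof.* Work on the event of Lemma 3. For $s\le\tau$, inequality (1) and Lemma 5(a) give $\mathbb E[\xi_s^2\mid\mathcal H_{s-1}]\ge\alpha V^\star(\nu_{s-1})/6$. Together with Lemma 2 and claim 3 of Lemma 3, this yields
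$$\Lambda_t\lesssim S_t\le L(1+D_t)\le L(1+\Lambda_t).$$
Insert claim 4 of Lemma 3, with $\epsilon$ a small enough inverse power of $\ell/\alpha$, and absorb the term containing $\Lambda_t$. We obtain $\Lambda_t\le L(1+N_t)$. Dropping the index $t$, for sufficiently large $M$ and $\Lambda\ge M^5$ we have
$$N\ge\Lambda/M,\qquad Q\le M\Lambda.$$

Let $\widetilde r_s=r_s-\widehat\varphi_s=\xi_s+z_s$, and form the observable sums
$$Z=\sum_{s\le t}\lambda_s\widetilde r_sa_s,\qquad Y=\sum_{s\le t}\lambda_s^2\bar x_sa_s,\qquad W=\sum_{s\le t}\lambda_s^2\bar x_s^2.$$

*Case 1: $W\le\Lambda^2/M^3$.* We decompose
$$\langle\theta,Z\rangle=N+\sum_{s\le t}\lambda_s\Delta_sz_s+\sum_{s\le t}\lambda_s\bar x_s\widetilde r_s.$$
Given $(\mathcal H_{s-1},a_s)$, the variable $\widetilde r_s$ is centered and sub-Gaussian with variance proxy $2$. The same is true of $z_s$ even if $\theta$ is also given. By Lemma 6(a), w.h.p. the last two sums have modulus at most $C\sqrt{\ell(1+Q)}$ and $C\sqrt{\ell(1+W)}$, and $\|Z\|\le C\sqrt{\ell\Lambda}$.

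Both $Q$ and $W$ are at most $\Lambda^2/M^3$. If $M$ exceeds a large multiple of $\ell$, it follows that $\langle\theta,Z\rangle\ge\Lambda/(2M)$ and $\|Z\|\le\sqrt{M\Lambda}$. Take $b_t=Z/\|Z\|$.

*Case 2: $W>\Lambda^2/M^3$.* Then $W\ge4Q$. By Cauchy–Schwarz,
$$\langle\theta,Y\rangle\ge W-\sqrt{WQ}\ge W/2,\qquad\|Y\|\le\sqrt{W\Lambda}.$$
So $b_t=Y/\|Y\|$ satisfies $\langle\theta,b_t\rangle\ge\frac12\sqrt{W/\Lambda}\ge\sqrt\Lambda/M^2$. ∎

We can now close the recursion. Write $t\wedge\tau=\min\{t,\tau\}$. By Lemma 6(c), w.h.p. the conclusion of Lemma 4 has posterior probability at least $1-d^{-2}$ at every time. Apply Lemma 2 with $b=b_{t\wedge\tau}$ if $\Lambda_{t\wedge\tau}\ge M^5$, and with $b=0$ otherwise. By (3),
$$V^\star(\nu_t)\ge\frac{e(\nu_t)}{L}\,w\big(\sqrt{1+\Lambda_{t\wedge\tau}}\big)^2\qquad(t\le T).\tag{12}$$

For $t<\tau$, we have $e(\nu_t)\ge1/2$ and $S_t\le L(1+\Lambda_t)$. Hence
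$$w(\sqrt{2+S_t})^2/L\le S_{t+1}-S_t\le1,$$
so $\Phi(S_{t+1})-\Phi(S_t)\ge1/L$. Summing, we obtain w.h.p.
$$t\le L\,\Phi(1+\Lambda_t)\qquad(t\le\tau).\tag{13}$$

In particular, $\tau<T_0$ w.h.p. for a deterministic integer $T_0\le LB$. If $T\ge T_0$, this means that $\Lambda_\tau\ge d/L_0$. Then (3) and (12) show that w.h.p.
$$V^\star(\nu_t)\ge\frac{e(\nu_t)}{Ld}\qquad(T_0\le t\le T).\tag{14}$$
In the excluded case $d<L_0$, we have $w(1)^2\ge1/(Ld)$ by (3). There (14) follows directly from Lemma 2 with $b=0$.

### 3.4 The learning phase and proofs of the upper bounds

**Proof of Theorem 3, part 1.** By (1), (14) and parts (a) and (e) of Lemma 5,
$$\sum_{t=T_0}^{T-1}\mathbb E\,e(\nu_t)\le1+Ld\sum_{t<T}\mathbb EV^\star(\nu_t)\le Ld^2.$$
The sequence $\mathbb E\,e(\nu_t)$ is non-increasing because the posterior mean is a martingale. For $T\ge2T_0$, it follows that
$$\mathbb E[1-\langle\widehat\theta_T,\theta^\star\rangle]=\mathbb E\big[1-\sqrt{1-e(\nu_T)}\big]\le\mathbb E\,e(\nu_T)\le Ld^2/T.\qquad∎$$

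**Proof of Theorem 1.** First suppose $M^5\rho^2\le1/L_0$, which implies $d\ge L_0$. If $T\ge LB(\rho)$ with $L$ large enough, then w.h.p. $\Lambda_\tau\ge M^5d\rho^2$. Indeed, either $\Lambda_\tau\ge d/L_0$, or $\tau=T$ and (13) applies. By Lemmas 4 and 6(c), w.h.p.
$$\|\mathbb E_{\nu_T}\theta\|\ge\mathbb E_{\nu_T}\langle\theta,b_\tau\rangle\ge2\rho\sqrt d.$$
Therefore $\mathbb E\langle\widehat\theta_T,\theta^\star\rangle=\mathbb E\|\mathbb E_{\nu_T}\theta\|/\sqrt d\ge\rho$.

For larger $\rho$, (3) and the concavity of $\Phi$ give $d^2\lesssim B\lesssim B(\rho)/\rho^2\le LB(\rho)$. The claim then follows from part 1 of Theorem 3. ∎

**Proof of Theorem 3, part 2.** When the posterior is diffuse, every action has expected regret in $[Kc_0,2]$ by (7). Comparing with the most informative action, we see that $\alpha$-IDS satisfies (1) in such rounds, with $\alpha(Kc_0)^2/4$ in place of $\alpha$. Hence Lemma 4 and (14) apply.

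Let $t\ge T_0$ and $e=e(\nu_t)$, which is positive because $\nu_t$ has a density. Consider the distribution that plays a maximizer of $V(\nu_t,\cdot)$ with probability $e$, and the normalized posterior mean otherwise. Its expected regret is at most
$$2e+K(1-\sqrt{1-e})\le(K+2)e.$$
On the event (14), its information gain is at least $e^2/(Ld)$. On this event, the information ratio of $\alpha$-IDS is therefore at most $Ld$ in every round after $T_0$. The Cauchy–Schwarz argument of [RV18] and Lemma 5(e) give
$$\mathfrak R_T\le2T_0+1+\Big(LdT\sum_{t\le T}\mathbb E\,g(\nu_{t-1},a_t)\Big)^{1/2}\le L(B+d\sqrt T).$$
The bound $\mathfrak R_T\le2T$ is trivial. ∎

## 4 Additional discussions

**Monotonicity alone is not enough.** Take $f(x)=\operatorname{sign}(x)$. An action maximizes the information gain if it splits the posterior into equal halves. On the unit circle of any fixed plane, the map $a\mapsto\nu_t(\langle\theta,a\rangle>0)-1/2$ is continuous and odd, so it has a zero. An exact infomax learner may therefore stay in this plane forever, and its expected correlation never exceeds $\sqrt{2/d}$. Assumption 1 prevents such endless refinement of a few coordinates.

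**Exact maximizers for even links.** For even links the terms of $N_t$ are no longer non-negative, and Theorem 4 shows that this obstruction is real. That theorem relies on the near-ties between all unit actions. An exact maximizer reacts to arbitrarily small advantages, and it may break the symmetry much sooner. Whether it does so remains open, even for $f(x)=x^2$.

**Logarithmic factors and computation.** The exponent in $L$ depends on $K$, and we have not optimized it. We also do not address the cost of computing the posterior. Theorem 1 does show that maximizing the true information gain within a polylogarithmic factor is enough.

## A Auxiliary lemmas

The facts in this section are standard, and we include short proofs.

**Lemma 5.** *The following hold for any learner and any $\zeta>0$.*

*(a) $V(\nu,a)/12\le g(\nu,a)\le V(\nu,a)/2$.*

*(b) Let $h\ge0$ be a function with $\mathbb E_\mu h\le1$, chosen from $\mathcal H_t$ and independent randomness. Then $\log h(\theta)\le\iota_t+\zeta$ with probability at least $1-e^{-\zeta}$. For $b\in\mathbb B^d$ chosen in this way, $\langle\theta,b\rangle^2\le4\iota_t+4\zeta+2$ with the same probability.*

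*(c) For predictable numbers $q_s$, with probability at least $1-2e^{-\zeta}$, $\iota_t\le\sum_{s\le t}(\varphi(x_s)-q_s)^2+2\zeta$ for all $t$.*

*(d) With probability at least $1-e^{-\zeta}$, $\mathcal E_t\le12\iota_t+24\zeta$ for all $t$.*

*(e) $\sum_{t\le T}\mathbb E\,g(\nu_{t-1},a_t)\le Cd\ell$.*

*Proof.* Let $\mathsf n$ be the standard normal density, and let $p_s$ be the density of $r_s$ given $(\mathcal H_{s-1},a_s)$. By Bayes' rule,
$$\iota_t=\sum_{s\le t}\log\frac{\mathsf n(r_s-\varphi(x_s))}{p_s(r_s)}.$$
Let $h_s^2=1-\int\sqrt{\mathsf n(r-\varphi(x_s))\,p_s(r)}\,\mathrm dr$. The means of these two densities differ by $\xi_s$, and their second moments about $\varphi(x_s)$ are at most $1$ and $5$. Cauchy–Schwarz gives $\xi_s^2\le24h_s^2$.

Their Kullback–Leibler divergence is at least $2h_s^2$, which proves the lower bound in (a). The upper bound is the capacity bound for the Gaussian channel. The same inequality $\xi_s^2\le24h_s^2$ shows that $\exp(\mathcal E_t/24-\iota_t/2)$ is a supermartingale given $\theta$. Ville's inequality gives (d).

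For (b), use $\mathbb E[h(\theta)e^{-\iota_t}]\le1$ and Markov's inequality. For the second statement, take $h=e^{\langle\theta,b\rangle^2/4}/\sqrt2$, which is admissible by (2).

For (c), put $\delta_s=\varphi(x_s)-q_s$. Then
$$\iota_t=\sum_{s\le t}\delta_s^2+\sum_{s\le t}\Big(z_s\delta_s-\frac{\delta_s^2}2\Big)+\sum_{s\le t}\log\frac{\mathsf n(r_s-q_s)}{p_s(r_s)}.$$
The exponential of the second sum is a martingale given $\theta$. The exponential of the third is a martingale under the marginal law of the history. Apply Ville's inequality to both.

For (e), the sum equals $I(\theta^\star;\mathcal H_T)$. Let $\theta^\circ$ be the nearest point to $\theta^\star$ in a $T^{-1/2}$-net of size at most $(3\sqrt T)^d$. Then
$$I(\theta^\star;\mathcal H_T)\le H(\theta^\circ)+I(\theta^\star;\mathcal H_T\mid\theta^\circ)\le d\log(3\sqrt T)+K^2/2.\qquad∎$$

**Lemma 6.**

*(a) In any filtration, let $\eta_s$ be conditionally centered and sub-Gaussian with variance proxy $2$. Let $v_s$ be predictable vectors of norm at most $d$. W.h.p., $\|\sum_{s\le t}\eta_sv_s\|^2\le C\ell(1+\sum_{s\le t}\|v_s\|^2)$ for all $t\le T$.*

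*(b) Let $X_s\in[0,4]$, not necessarily adapted, satisfy $\sum_{s\le T}X_s\le J$ w.h.p., where $J\ge1$ is deterministic. Then $\sum_{s\le T}\mathbb E[X_s\mid\mathcal H_{s-1}]\le C\ell J$ w.h.p.*

*(c) If an event $\Omega$ holds w.h.p., then w.h.p. $\mathbb P(\Omega^c\mid\mathcal H_t)\le d^{-2}$ for all $t\le T$.*

*Proof.* For (a), let $Z_t=\sum_{s\le t}\eta_sv_s$ and $\Gamma_t=\sum_{s\le t}v_sv_s^\top$. For fixed $J>0$, Theorem 1 of [APS11] gives, with probability at least $1-\delta$ and for all $t$,
$$Z_t^\top(JI+\Gamma_t)^{-1}Z_t\le2\log\det(I+\Gamma_t/J)+4\log(1/\delta).$$
Take a union bound over dyadic $J$, and choose $J\asymp1+\operatorname{tr}\Gamma_t$.

Part (b) is the Garsia–Neveu energy inequality with a truncation. Let $\Omega=\{\sum_sX_s\le J\}$, $\pi_s=\mathbb E[X_s\mathbf 1_\Omega\mid\mathcal H_{s-1}]$ and $\Pi=\sum_s\pi_s$. Then $\mathbb E[\sum_{i\ge s}\pi_i\mid\mathcal H_{s-1}]\le J$. Successive conditioning gives
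$$\mathbb E\,\Pi^k\le k!\,\mathbb E\sum_{s_1\le\dots\le s_k}\pi_{s_1}\cdots\pi_{s_k}\le k!\,J^k,$$
so $\mathbb Ee^{\Pi/(2J)}\le2$. The contribution of $\Omega^c$ has expectation at most $4T\,\mathbb P(\Omega^c)$. Apply Markov's inequality to both parts.

Part (c) is Doob's maximal inequality. ∎

## B Suboptimality for even link functions

We prove Theorem 4. The learner draws a uniform unit vector in each round. It plays this vector if the vector is a $(1-\eta)$-approximate maximizer of the information gain, and plays an exact maximizer otherwise. By coupling, it suffices to show that under independent uniform actions, with probability $1-e^{-cd}$, every unit vector remains such an approximate maximizer and the posterior remains spread out.

We work on the unit sphere. Put
$$n=1+T/d^p,\qquad\beta=\sqrt{n\log(d)/d}.$$
Under the hypotheses, $\beta$ is at most an arbitrarily small constant multiple of $\eta$.

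**Step 1: the log-likelihood has small derivatives.** Let $G$ be a $T\times d$ standard Gaussian matrix. Chevet's inequality gives $\mathbb E\|G\|_{2\to2p}\le\sqrt d+CT^{1/(2p)}$, and this norm is $1$-Lipschitz in $G$. Normalizing the rows of $G$, we obtain with probability $1-e^{-cd}$
$$\sup_{\|v\|=1}\sum_{s\le T}\langle v,a_s\rangle^{2p}\le Cn.\tag{15}$$

The posterior density is proportional to $e^{H_t}$, where
$$H_t(\vartheta)=\sum_{s\le t}\Big[r_sf(\langle\vartheta,a_s\rangle)-\tfrac12f(\langle\vartheta,a_s\rangle)^2\Big].$$
For $j\in\{1,2\}$ and unit vectors $\vartheta,v$,
$$\partial_v^jH_t(\vartheta)=\sum_{s\le t}\Big[\big(f(\langle\theta^\star,a_s\rangle)+z_s\big)f^{(j)}(\langle\vartheta,a_s\rangle)-\tfrac12(f^2)^{(j)}(\langle\vartheta,a_s\rangle)\Big]\langle v,a_s\rangle^j.$$

For $j\le2\le p$, we have $|f^{(j)}(x)|\lesssim|x|^{p-j}$ and $|(f^2)^{(j)}(x)|\lesssim|x|^{2p-j}$. By Hölder's inequality and (15), the terms without $z_s$ sum to $O(n)$. Given the actions, the remaining sum is a centered Gaussian with variance $O(n)$.

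With probability $1-e^{-cd}$, this Gaussian sum is Lipschitz in $(\vartheta,v)$ with constant $C\sum_s|z_s|\le d^C$. Take a union bound over $t$ and over a net of size $e^{Cd\log d}$. With probability $1-e^{-cd}$, for all $t\le T$ and all unit $\vartheta$,
$$\|\nabla H_t(\vartheta)\|+\|\nabla^2H_t(\vartheta)\|_{\rm op}\lesssim n+\sqrt{nd\log d}\lesssim\beta d.\tag{16}$$
The event (16) is determined by the history. Fix such a history, and write $\nu=\nu_t$ and $H=H_t$.

**Step 2: every marginal has nearly Gaussian moments.** Let $\nabla_S$ denote the spherical gradient. The sphere has Ricci curvature $d-2$, and by (16) the spherical Hessian of $H$ has norm $O(\beta d)$. Hence $\mathrm{Ric}-\nabla_S^2H\succeq(d/2)I$. The Bakry–Émery criterion [BGL14] gives
$$\operatorname{Var}_\nu F\le\frac2d\,\mathbb E_\nu\|\nabla_SF\|^2\qquad\text{for all }F\in C^1.\tag{17}$$

Since $H$ is even, odd functions have mean zero under $\nu$. Fix a unit vector $a$ and let $X=\langle\vartheta,a\rangle$. Applying (17) successively to $\operatorname{sign}(X)|X|^j$ shows that
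$$\mathbb E_\nu X^2\le2/d,\qquad\mathbb E_\nu X^{2j}\le C_jd^{-j}.\tag{18}$$
The function $F=\langle a,\nabla_SH\rangle$ is odd and $O(\beta d)$-Lipschitz, so $\mathbb E_\nu F^2\lesssim\beta^2d$.

For even $k\ge2$, the spherical Laplacian of $X^k$ is $k(k-1)X^{k-2}-k(d+k-2)X^k$. Integration by parts therefore gives
$$(d+k-2)\,\mathbb E_\nu X^k=(k-1)\,\mathbb E_\nu X^{k-2}+\mathbb E_\nu[X^{k-1}F].$$
The last term is $O(\beta d^{1-k/2})$ by Cauchy–Schwarz and (18). By induction, uniformly in $a$,
$$d^{k/2}\,\mathbb E_\nu X^k=(k-1)!!+O(\beta)\qquad(k=2,4,\dots,2p).$$

**Step 3: all unit actions are nearly tied.** Since $f(x)=bx^p+O(x^{p+2})$, we have for all $a\in\mathbb B^d$
$$V(\nu,a)=d^{-p}\Big(b^2\big[(2p-1)!!-((p-1)!!)^2\big]\,\|a\|^{2p}+O(\beta)\Big).$$
Let $\xi,\xi'$ be independent copies of the centered mean response to $a$, and let $z\sim\mathcal N(0,1)$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence,
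$$0\le\tfrac12V(\nu,a)-g(\nu,a)=D_{\rm KL}(P_{\xi+z}\,\|\,P_z)\le\mathbb Ee^{\xi\xi'}-1\lesssim V(\nu,a)^2.$$
Thus every unit action attains at least a fraction $1-C\beta\ge1-\eta$ of the largest information gain. On the event (16), the learner always accepts its random proposal. By (18), every estimator then satisfies
$$\mathbb E|\langle\widehat\theta_T,\theta^\star\rangle|\le\sqrt{2/d}+e^{-cd}.$$

Finally, (18) shows that every action has expected regret $f(1)-O(1/d)$, where $f(1)>0$. So every unit action also minimizes the information ratio within a factor $1+O(\beta)$. The same construction, with acceptance and fallback defined by Definition 2, gives the claimed IDS learner. ∎
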